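# Diagnosis with Any Number of Findings: Negative Additive Synergy Makes Competitive Networks Tractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Product synergy gives the direction of explaining away. We show that positive influences and negative additive synergy also limit its total strength, and that this limit has computational consequences. We study two-layer networks in which each value of a cause feeds at most one finding with these two properties. The findings are otherwise arbitrary and are observed to be present. Each cause may also feed one noisy-OR finding. If there are $n$ independent causes and every finding has leak at least $\ell$, then Gibbs sampling has spectral gap at least $\ell/n$, whatever the priors and the number of findings. This bound is tight within a factor of two. Without leaks, the probability of the findings still has a fully polynomial randomized approximation scheme, and the posterior can be sampled approximately in polynomial time. With product synergy in place of additive synergy, approximation is NP-hard for a single finding.**

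## I. Chains of Explaining Away

Consider a plant whose components can fail in several modes, each mode tending to set off one alarm. Many alarms are ringing. Suppose we learn that the pump has failed in the mode that triggers the pressure alarm. This explains away a suspected valve fault. It also rules out the pump as an explanation of the temperature alarm, so suspicion falls on the fan, which affects a third alarm, and so on. Each step is elementary, but the chains branch and close into loops. Can their combined effect be computed?

Wellman and Henrion [19] identified negative *product synergy* as the condition for one step of explaining away. They showed that negative *additive synergy* preserves the step under indirect evidence. They also suggested that these qualitative relations can reduce the cost of numerical diagnosis. That cost is high in general, since both exact and approximate inference are NP-hard [7], [8]. Quickscore [11] handles noisy-OR findings in time exponential in the number that are present. Search methods [12] allow more general findings but carry no polynomial guarantee.

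Guarantees for an unbounded number of findings are known when the interactions have a special form. Examples are matchings [13], [14], read-twice disjunctions [4], and symmetric log-concave constraints [6]. Log-concave polynomials provide a broader theory [2], and Chen and Liu [5] recently obtained an approximation scheme for the common bases of two matroids. Abdolazimi and Oveis Gharan [1] proved log-concavity for coverage-like set functions. A finding with negative additive synergy, however, need not have a log-concave generating polynomial.

The goal of this paper is to obtain polynomial guarantees from the qualitative signs themselves. The key is a new inequality: among the causes that are *present*, the matrix of explaining-away strengths has spectral radius at most one minus the leak. The corresponding positivity statement for *absent* causes, which is what ordinary log-concavity requires, is false.

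Our contribution is this inequality and the inference theorems that follow from it. We claim no priority for the tools that turn matrix positivity into algorithms. The decomposition in Lemma 1 is a discrete form of Knothe's triangular construction [16], combined with an identity of Bochner type [3]. Two further ideas come from recent work on counting common bases (see [5]), with antecedents in [14]. One is to expose variables while conserving a quadratic form, and the other is to soften a constraint and then rebalance it. Lemma 3 may well be derivable from that work; we prove it directly.

Section II defines the networks. Section III gives the inequality and its consequence for Gibbs sampling. Section IV treats findings without leaks, dependent causes, and overlapping findings. Section V describes the limits of the results. Proofs are in the Appendix.

## II. Competitive Networks

A *gate* $f$ gives the probability $f(S)\in[0,1]$ that a finding is present when exactly the parents in $S$ hold. Its *leak* is $f(\emptyset)$. We write $S+u$ and $S-u$ for adding and removing an element.

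**Definition 1** *(Subsynergistic Gate):* A gate is *subsynergistic* if its influences are positive and its additive synergies are negative. That is, for all $S$ and distinct $u,v\notin S$,

$$f(S)\le f(S+u),\qquad f(S+u+v)+f(S)\le f(S+u)+f(S+v).$$

These are the monotone submodular functions. They include noisy-OR, saturating sums, and every increasing concave function of a nonnegatively weighted sum, provided the values lie in $[0,1]$.

Among gates with positive influences, they are exactly those whose negative product synergy survives all indirect evidence in favor of the finding [9], [19]. Such evidence replaces $f$ by a multiple of $f+c$ with $c\ge0$. For large $c$, the product synergy inequality reduces to the additive one.

**Definition 2** *(Noisy-OR Mixture):* A gate $g$ is a *noisy-OR mixture* if

$$g(T)=1-\mathbb E\Big[(1-\xi_0)\prod_{i\in T}(1-\xi_i)\Big]$$

for some jointly distributed random variables $\xi_0,\xi_i\in[0,1]$. Constant $\xi$'s give the leaky noisy-OR.

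Let $x_1,\dots,x_n$ be independent causes. Cause $x_i$ takes values in a finite set $U_i$, and value $u$ has prior probability $p_u>0$. The $U_i$ are disjoint, and their union $U$ has $N$ elements. A cause may have a distinguished value $o_i$, meaning "absent." We identify a diagnosis $x$ with the set of its $n$ values.

**Definition 3** *(Competitive Network):* A *competitive network* has $m\ge1$ findings that are conditionally independent given the causes. Each is of one of two kinds.

1. A *specific* finding $v$ has a set $A_v\subseteq U$ of parent values, none of which is an absent value. It is present with probability $f_v(x\cap A_v)$, where $f_v$ is subsynergistic on the subsets of $A_v$. The sets $A_v$ are disjoint.
2. A *general* finding $w$ has a set $C_w$ of parent causes, each of which has an absent value. Its gate $g_w$ is a noisy-OR mixture, applied to the causes in $C_w$ that are not absent. The sets $C_w$ are disjoint.

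The plant of Section I is a competitive network with only specific findings. A cause can be connected to any number of these, and they compete for it. With binary causes, the definition gives two families of findings with each cause feeding at most one from each family, as in Fig. 6 of [19]. There is no restriction on loops, treewidth, or the number of parents of a finding.

The evidence $E$ is that all $m$ findings are present. Unobserved findings can be deleted. Noisy-OR findings observed to be absent can be absorbed into the priors, however they are connected. Algorithms access a gate only by asking for its value on a set.

For every $S\subseteq U$, put

$$W(S)=\prod_{u\in S}p_u\ \prod_v f_v(S\cap A_v)\ \prod_w g_w(\{i\in C_w:o_i\notin S\}).\tag{1}$$

For a diagnosis $x$, we have $W(x)=\Pr(x,E)$.

Exact inference in these networks is #P-hard. With $n$ causes competing for $n$ deterministic OR findings, $\Pr(E)$ is the permanent of the matrix of priors.

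## III. The Strength of Explaining Away

To compare intercausal effects, we record their sizes as well as their signs.

**Definition 4** *(Intercausal Matrix):* Let $h$ be a positive set function. The matrix $M_h(S)$ is indexed by $S$, has ones on its diagonal, and has off-diagonal entries

$$M_h(S)_{uv}=1-\frac{h(S)\,h(S-u-v)}{h(S-u)\,h(S-v)}.\tag{2}$$

Negative product synergy says that the entries (2) are nonnegative. An entry of zero means that $u$ and $v$ do not interact, and an entry near one means that either almost completely explains away the other. Additive synergy prevents a cause from having this strong effect on many others at once. We write $\succeq$ for the positive semidefinite order.

**Theorem 1** *(Bounded Explaining Away):*

1. Let $f$ be subsynergistic with $f(\emptyset)>0$. For every $S$, the matrix $M_f(S)-I$ is nonnegative and has spectral radius at most $1-f(\emptyset)/f(S)$. In particular, $M_f(S)\succeq f(\emptyset)I$.
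2. Let $g$ be a noisy-OR mixture on $C$ with $g(\emptyset)>0$, and let $h(Y)=g(C\setminus Y)$. Then $M_h(Y)\succeq g(\emptyset)I$ for every $Y$.

Part 1 is the main structural result. Part 2 is a quantitative version of the log-concavity of coverage functions [1].

The direction in Part 1 is essential. Take two groups of seven parents. Let $3f(S)$ equal $1$ on the empty set, $2$ on singletons, $5/2$ on pairs meeting both groups, and $3$ otherwise. This gate is subsynergistic. With all parents absent, the matrix of Part 2 has off-diagonal entries $1/4$ within groups and $3/8$ across groups, so it has the eigenvalue $-1/8$. Hence $\sum_S f(S)z^S$ is not log-concave.

Theorem 1 concerns one finding at a time, but it controls whole chains of intercausal inference. The *Gibbs sampler* [18] repeatedly picks a cause uniformly at random and resamples it given $E$ and the other causes. Let $\operatorname{Var}_i$ denote variance under this resampling of $x_i$.

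**Theorem 2** *(Rapid Convergence):* Suppose every finding of a competitive network has leak at least $\ell>0$. Then, under the posterior, every function $F$ of the diagnosis satisfies

$$\operatorname{Var}F\le\frac1\ell\sum_{i=1}^n\mathbb E\operatorname{Var}_iF.\tag{3}$$

Thus the Gibbs sampler has spectral gap at least $\ell/n$. Started from the prior, it is within total variation distance $\varepsilon$ of the posterior after

$$\Big\lceil\frac n\ell\Big(\frac m2\ln\frac1\ell+\ln\frac1\varepsilon\Big)\Big\rceil$$

steps. For every $n\ge3$ and $\ell\in(0,1]$, some such network has gap at most $2\ell/((1+\ell)n)$.

The bound does not depend on the priors, so the causes may be arbitrarily rare. The evidence may have probability close to $\ell^m$, in which case rejection sampling from the prior takes exponential time.

## IV. Extensions

### A. Findings Without Leaks

When leaks vanish, the Gibbs sampler may be unable to move at all, as in the permanent example. A different sampler removes the dependence on leaks.

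**Theorem 3** *(Polynomial-Time Diagnosis):* Consider a competitive network whose priors and gate values are integer multiples of $1/D$, for a given integer $D$, and let $0<\varepsilon<1$. There are randomized algorithms, running in time polynomial in $N$, $m$, $\log D$, and $1/\varepsilon$, that

1. estimate $\Pr(E)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;
2. if $\Pr(E)>0$, sample a diagnosis within total variation distance $\varepsilon$ of the posterior.

Theorem 3 extends the approximation of the permanent [14] to the following problem. Items are assigned independently at random to agents, each agent has an arbitrary nonnegative monotone submodular valuation, and we want the expected product of the agents' values.

### B. Dependent Causes

Wellman and Henrion observed that a negative prior dependence between causes is compatible with explaining away. For a standard family of such priors, tractability persists as well.

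**Theorem 4:** Suppose that every cause has an absent value and that all findings are specific. Let the set $T$ of nonabsent causes have prior probability $\det(L_T)/\det(I+L)$, where $L$ is a rational positive definite matrix. Given $T$, let these causes choose their values independently, according to fixed distributions. Then the conclusions of Theorem 3 hold, with running time also polynomial in the bit length of $L$.

### C. Overlapping Findings

Theorem 1 also applies when a cause feeds many subsynergistic findings simultaneously. In that case we need a condition on the priors and leaks.

**Theorem 5:** Consider any two-layer network with independent binary causes, where cause $i$ is present with probability $p_i\in(0,1)$. Suppose all findings are observed present and have subsynergistic gates with leaks $\ell_v>0$. Let

$$\gamma=\min_i\Big[1-(1-p_i)\sum_{v\text{ a child of }i}(1-\ell_v)\Big].$$

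If $\gamma>0$, the Gibbs sampler has spectral gap at least $\gamma/n$.

For example, if every cause has at most two findings and prior at least $1/2$, then $\gamma\ge\min_v\ell_v$.

## V. Occam's Razor and the Limits of Tractability

Search methods apply Occam's razor by concentrating on the most probable diagnoses. In competitive networks, finding a most probable diagnosis is NP-hard. Let each cause choose one of two findings with probability $1/2$, and let each gate be proportional to the total weight of the causes choosing it. Maximizing the product of the two totals solves PARTITION. Theorem 3 estimates posterior probabilities without locating the best explanation.

Two standard reductions show why the hypotheses cannot simply be dropped. Give $n$ binary causes prior odds $\lambda=2^{-(n+3)}$. If the evidence is deterministic and its smallest explanation has $k$ causes, then

$$\lambda^k\le(1+\lambda)^n\Pr(E)\le2^n\lambda^k.$$

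An estimate within a factor of two therefore determines $k$.

First, product synergy is insufficient. The indicator that $S$ is a vertex cover of a graph has positive influences and negative product synergy. A single finding with this gate makes approximation NP-hard.

Second, a third family of findings cannot be added. Take the triples of a three-dimensional matching instance as causes and its elements as deterministic OR findings. These form three families, each with disjoint parent sets, and approximation is again NP-hard.

We leave two intermediate cases open for arbitrary priors. In one, both families of findings have arbitrary subsynergistic gates. In the other, each binary cause has two subsynergistic findings that need not fall into two families. The example in Section III shows that our proof does not cover these cases.

## VI. Conclusions

Negative additive synergy, together with positive influences, bounds the total amount of explaining away among the causes present at a finding. In competitive networks, this local bound gives a nearly sharp spectral gap for Gibbs sampling and a polynomial-time approximation scheme for any number of present findings. The specific findings need no parametric form. Networks in which a rare cause produces many findings at once generally remain outside these results.

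## Appendix: Proofs

**Proof of Theorem 1:** For Part 1, we may assume $|S|\ge2$. Rescale $f$ so that $f(S)=1$, and let $\eta$ be the rescaled value of $f(\emptyset)$. For distinct $u,v\in S$, put

$$d_u=f(S-u),\qquad a_u=1-d_u,\qquad \alpha=\sum_u a_u,\qquad K_{uv}=d_ud_v-f(S-u-v).$$

Then $0<d_u\le1$ and $K_{uv}=d_ud_vM_f(S)_{uv}$. Submodularity gives $f(S-u-v)\le d_u+d_v-1$. Hence

$$0\le a_ua_v\le K_{uv}\le d_ud_v.\tag{4}$$

Adding the elements of a set $T$ one at a time and using submodularity gives

$$\sum_{v\in T}\big(f(T)-f(T-v)\big)\le f(T)-\eta.$$

Apply this to $T=S-u$. Since $K_{uv}=\big(d_u-f(S-u-v)\big)-d_ua_v$, we obtain

$$\sum_{v\ne u}K_{uv}\le d_u(1-\alpha+a_u)-\eta.\tag{5}$$

We claim that there are positive numbers $c_u$ with

$$\sum_{v\ne u}K_{uv}c_v\le(1-\eta)d_u^2c_u\qquad\text{for every }u.\tag{6}$$

Let $z$ maximize $a_z$, and put $r=\alpha-a_z$.

If $a_z\le r$, then $2a_u\le\alpha$ for all $u$. The right side of (5) is at most $d_u^2-\eta\le(1-\eta)d_u^2$, so $c_u=1$ works.

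If $a_z>r$, take $c_z=(1-r)/d_z>1$ and $c_u=1$ otherwise. For $u=z$, (5) bounds the left side of (6) by

$$d_z(1-r)-\eta\le(1-\eta)d_z(1-r)=(1-\eta)d_z^2c_z.$$

For $u\ne z$, use (4), (5), and $(c_z-1)d_z=a_z-r$. The left side of (6) is at most

$$d_u(1-\alpha+a_u)-\eta+d_u(a_z-r)=d_u(1+a_u-2r)-\eta\le d_u^2-\eta,$$

because $a_u\le r$. This proves (6).

The positive vector $y_u=d_uc_u$ therefore satisfies $(M_f(S)-I)y\le(1-\eta)y$. A nonnegative matrix with such a vector has spectral radius at most $1-\eta$. The matrix is symmetric, so $M_f(S)\succeq\eta I$. Finally, $\eta$ is at least the original leak because the original $f(S)$ is at most one.

For Part 2, put $T=C\setminus Y$, $b=g(T)$, and $\omega=(1-\xi_0)\prod_{i\in T}(1-\xi_i)$. For $u,v\in Y$, let

$$\Delta_u=\mathbb E[\omega\xi_u],\qquad Q_{uv}=\mathbb E[\omega\xi_u\xi_v],\qquad e_u=g(T+u)=b+\Delta_u.$$

For $u\ne v$, we have $g(T+u+v)=b+\Delta_u+\Delta_v-Q_{uv}$, and so

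$$e_ue_vM_h(Y)_{uv}=\Delta_u\Delta_v+bQ_{uv}.$$

The matrix $\Delta\Delta^{\mathsf T}+bQ$ is positive semidefinite. On the diagonal, $Q_{uu}\le\Delta_u$ gives $e_u^2-\Delta_u^2-bQ_{uu}\ge be_u$. Thus $M_h(Y)\succeq\operatorname{diag}(b/e_u)\succeq g(\emptyset)I$. □

The gates in (1) depend on disjoint sets of values, and the prior factors cancel in (2). Consequently $M_W(S)$ is block diagonal, and Theorem 1 gives

$$M_W(S)\succeq\ell I\quad\text{for all }S\subseteq U,\qquad\text{whenever all leaks are at least }\ell>0.\tag{7}$$

The next two lemmas use the following setting. A *system* consists of nonempty finite sets $V_1,\dots,V_k$ and a positive weight $\Omega$ on assignments in which each coordinate $i$ either takes a value in $V_i$ or is blank. Expectations refer to the distribution proportional to $\Omega$ on complete assignments. For a complete $x$, let $x^i$ and $x^{ij}$ be obtained by blanking the indicated coordinates. Put $M_{ii}=1$ and

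$$r_i(x)=\frac{\Omega(x^i)}{\Omega(x)},\qquad M_{ij}(x)=1-\frac{\Omega(x)\Omega(x^{ij})}{\Omega(x^i)\Omega(x^j)}\quad(i\ne j).$$

**Lemma 1:** In any system, every $F$ with $\mathbb EF=0$ can be written as $F=\sum_is_i$, where $s_i=t_i(x_1,\dots,x_i)\,r_i(x)$ and $\sum_{x_i}t_i=0$. Each $s_i$ has mean zero given the coordinates other than $i$, and

$$\mathbb EF^2=\mathbb E[s^{\mathsf T}Ms].\tag{8}$$

*Proof:* Start with $F_0=F$. Suppose that $F_{i-1}$ has mean zero given $x_1,\dots,x_{i-1}$. Define

$$t_i(x_1,\dots,x_i)=\frac{\sum_{x_{i+1},\dots,x_k}\Omega(x)F_{i-1}(x)}{\sum_{x_{i+1},\dots,x_k}\Omega(x^i)},\qquad F_i=F_{i-1}-t_ir_i.$$

The denominator does not depend on $x_i$, and the numerator sums to zero over $x_i$. Hence $\sum_{x_i}t_i=0$. By construction, $F_i$ has mean zero given $x_1,\dots,x_i$. In particular $F_k=0$, which gives the decomposition.

Since $\Omega(x)s_i=\Omega(x^i)t_i$, summing over $x_i$ proves the assertion about conditional means. For $i<j$,

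$$\Omega(x)\,s_is_j\,(1-M_{ij})=\Omega(x^{ij})\,t_it_j.\tag{9}$$

On the right side, only $t_j$ depends on $x_j$, so the sum over $x_j$ vanishes. Therefore $\mathbb E[s_is_j]=\mathbb E[s_is_jM_{ij}]$, which gives (8). □

**Lemma 2:** Suppose that $V_1$ and $V_2$ are singletons and that $M(x)\succeq0$ for all complete $x$. Let $Z$, $Z^1$, $Z^2$, and $Z^{12}$ be the sums over complete $x$ of $\Omega(x)$, $\Omega(x^1)$, $\Omega(x^2)$, and $\Omega(x^{12})$. Then $ZZ^{12}\le2Z^1Z^2$.

*Proof:* For $i=1,2$, the function $\sigma_i=(Z/Z^i)r_i$ has mean one. Apply Lemma 1 to $F=2-\sigma_1-\sigma_2$. Because $V_1$ and $V_2$ are singletons, $s_1=s_2=0$. Put $\sigma_j=s_j$ for $j\ge3$, so that $\sum_j\sigma_j=2$.

Identity (9) holds for the $\sigma$'s, with the constants $Z/Z^i$ in place of $t_1$ and $t_2$. Its sum still vanishes whenever $j\ge3$. Hence

$$4=\mathbb E[\sigma^{\mathsf T}M\sigma]+2\,\mathbb E[\sigma_1\sigma_2(1-M_{12})]\ge\frac{2ZZ^{12}}{Z^1Z^2}.\qquad\square$$

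**Proof of Theorem 2:** Take $V_i=U_i$, and let $\Omega$ be $W$ applied to the set of nonblank values. We may assume $\mathbb EF=0$. Equations (7) and (8) give $\sum_i\mathbb Es_i^2\le\mathbb EF^2/\ell$.

Write $\mathbb E_i$ for expectation given all causes other than $x_i$. Since $\mathbb E_is_i=0$, the Cauchy–Schwarz inequality gives

$$\mathbb EF^2=\sum_i\mathbb E\big[s_i(F-\mathbb E_iF)\big]\le\Big(\sum_i\mathbb Es_i^2\Big)^{1/2}\Big(\sum_i\mathbb E\operatorname{Var}_iF\Big)^{1/2}.\tag{10}$$

This proves (3).

The Gibbs operator $n^{-1}\sum_i\mathbb E_i$ is positive semidefinite, and its Dirichlet form is $n^{-1}\sum_i\mathbb E\operatorname{Var}_iF$. Its gap is therefore at least $\ell/n$. The prior has density at most $\ell^{-m}$ with respect to the posterior. By contraction in $L^2$, the total variation distance after $t$ steps is at most $\ell^{-m/2}e^{-t\ell/n}$.

For tightness, place causes and findings alternately around a cycle. Each cause chooses one of its two neighboring findings with probability $1/2$, and $\sigma_i=\pm1$ records the direction. Each gate equals $\ell$ on the empty set and $1$ elsewhere. Checking the four values of the neighbors gives

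$$\mathbb E_i\sigma_i=\frac{1-\ell}{1+\ell}\cdot\frac{\sigma_{i-1}+\sigma_{i+1}}2.$$

As in Glauber's Ising chain [10], $\sum_i\sigma_i$ is an eigenfunction, with eigenvalue $1-2\ell/((1+\ell)n)$. □

**Lemma 3:** Let $W$ be a positive function on the subsets of $U$, given by an oracle whose values are rationals of at most $b$ bits. Suppose $M_W(S)\succeq0$ for every $S$. Let $Z_*$ be the sum of $W$ over diagnoses. In time polynomial in $N$, $b$, and $1/\varepsilon$, one can sample diagnoses within total variation distance $\varepsilon$ of $W/Z_*$, and estimate $Z_*$ within $1\pm\varepsilon$ with probability at least $3/4$.

*Proof:* We soften the requirement that each cause take exactly one value. Put $\tau=1/(8n)$ and $\rho=\tau^2/16$. For positive $z_1,\dots,z_n$, define

$$B_i(k)=z_i^{k-1}\rho^{k(k-1)/2},\qquad\mu(S)=\frac{W(S)}{Z(z)}\prod_iB_i(|S\cap U_i|),$$

where $Z(z)$ normalizes $\mu$ over all subsets of $U$. Since $B_i(1)=1$, we have $Z(z)\ge Z_*$, and $\mu$ conditioned on diagnoses is the target distribution.

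*Step 1: Sampling from $\mu$.* Form a system with one coordinate for each $u\in U$, taking the values *in* and *out*. Its weight is

$$W(\{u:u\text{ is in}\})\ \prod_iB_i\big(|\{u\in U_i:u\text{ is not out}\}|\big).\tag{11}$$

Blanking an element that is in changes only $W$. Blanking an element that is out changes only one $B_i$. Also, $B_i(k)B_i(k+2)/B_i(k+1)^2=\rho$.

The matrix of this system at $S$ is therefore the direct sum of $M_W(S)$ and blocks $\rho I+(1-\rho)J$ on the sets $U_i\setminus S$, where $J$ is the all-ones matrix. For $F$ of mean zero, Lemma 1 gives

$$\operatorname{Var}_\mu F\ge\rho\sum_S\sum_{u\notin S}\mu(S)s_u(S)^2.$$

Since $\mu(S)s_u(S)+\mu(S+u)s_u(S+u)=0$ for $u\notin S$, we also have

$$\operatorname{Var}_\mu F=\sum_S\sum_{u\notin S}\mu(S)s_u(S)\big(F(S)-F(S+u)\big).$$

By Cauchy–Schwarz,

$$\operatorname{Var}_\mu F\le\frac{\mathcal E(F)}\rho,\qquad\mathcal E(F)=\sum_S\sum_{u\notin S}\mu(S)\big(F(S+u)-F(S)\big)^2.\tag{12}$$

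Consider the random walk on subsets that has conductance $\mu(S)$ on each edge $\{S,S+u\}$, where $u\notin S$, and a loop of weight $\mu(S)$ at $S$. Its stationary weights are

$$\nu(S)=(1+N-|S|)\mu(S)+\sum_{u\in S}\mu(S-u),$$

and they sum to at most $2N+1$. Using $F(S+u)^2\le2F(S)^2+2(F(S+u)-F(S))^2$ and (12), we get

$$\sum_S\nu(S)F(S)^2\le(3N+1)\operatorname{Var}_\mu F+2\mathcal E(F)\le\frac{3N+3}{\rho}\,\mathcal E(F).$$

The walk thus has gap at least $\rho/(3N+3)$, for every $z$.

A lazy reversible chain with gap $\gamma$ and smallest stationary probability $\pi_{\min}$ is within distance $\delta$ of stationarity after $\lceil\gamma^{-1}\ln(1/(\delta\pi_{\min}))\rceil$ steps [17]. Run the lazy walk, and accept its final state $S$ with probability $\mu(S)/\nu(S)$. At stationarity, the accepted state has law $\mu$, and the acceptance probability is at least $1/(2N+1)$. Only ratios of weights are needed. We can therefore sample from $\mu$ within distance $\delta$ in time polynomial in $N$, $b$, $\log(1/\delta)$, and the bit length of $z$.

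*Step 2: A cause cannot often be both empty and overfull.* Fix $i$, and let $P(T)$ be the probability under $\mu$ that $S\cap U_i=T$. Take distinct $u,v\in U_i\setminus T$.

In (11), delete $B_i$, freeze the elements of $T$ in, and freeze the other elements of $U_i\setminus\{u,v\}$ out. Give $u$ and $v$ the single value *in*, and list them first. The resulting system has positive semidefinite matrices. Applying Lemma 2 and restoring $B_i$ yields

$$P(T)P(T+u+v)\le2\rho\,P(T+u)P(T+v).$$

Each element added to $T$ thus multiplies $P(T+u)/P(T)$ by at most $2\rho$. It follows that, for any $T$ and $u\in T$,

$$P(\emptyset)P(T)\le(2\rho)^{|T|-1}P(\{u\})P(T-u).$$

Define

$$P_0=P(\emptyset),\qquad P_+=\sum_{|T|\ge2}P(T),\qquad P^*=\sum_{|T|\ge2}2^{|T|-1}P(T)\ge2P_+.$$

Choose one $u$ in each $T$ and sum. Since $4\rho\le1$, we obtain

$$P_0P^*\le4\rho=\tau^2/4.\tag{13}$$

*Step 3: Balancing.* If $P_0\ge\tau$, then (13) gives $P^*\le\tau/4$. Doubling $z_i$ multiplies $Z(z)$ by at most $1-P_0/2+P^*\le1-\tau/4$.

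If $P_+\ge\tau$, then (13) gives $P_0\le\tau/8$. Halving $z_i$ multiplies $Z(z)$ by at most $1+P_0-P_+/2\le1-\tau/4$.

Start with every $z_i=1$. In each round, use Step 1 to estimate $P_0$ and $P_+$ for every cause within $\tau/2$. If some estimate is at least $3\tau/2$, make the corresponding update for that cause. Otherwise stop.

Initially $Z(z)\le2^{N+b}$, and always $Z(z)\ge Z_*\ge2^{-b}$. If the estimates are accurate, there are therefore at most $4(N+2b)/\tau$ updates. Impose this as a cap, so that $z$ always has polynomial bit length. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with probability $\varepsilon/2$.

On stopping, every $P_0$ and $P_+$ is below $2\tau$. A sample from $\mu$ is then a diagnosis with probability at least $1-4n\tau=1/2$. Rejection gives the required sampler.

*Step 4: Estimation.* We use self-reduction [15]. Restricting $U_i$ to one value preserves the hypotheses. For $i=1,\dots,n$, use samples to select a value of $x_i$ whose conditional probability is at least $1/(2N)$. Estimate that probability within relative error $\varepsilon/(4n)$, and fix the value. Then $Z_*$ is $W(x)$ divided by the product of the $n$ conditional probabilities. □

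**Proof of Theorem 3:** We may assume that $\varepsilon$ is a power of $1/2$. Put $\theta=D^{-(n+m)}$, so that either $\Pr(E)=0$ or $\Pr(E)\ge\theta$.

Replace every gate $f$, of either kind, by $\delta+(1-\delta)f$, where $\delta=\varepsilon\theta/(4m)$. This preserves both classes of gates. By (7), the modified $W$ satisfies Lemma 3, with $b$ polynomial in the stated parameters.

For each diagnosis, the product of the gates increases by between $0$ and $m\delta$. Hence

$$\Pr(E)\le Z_*\le\Pr(E)+\varepsilon\theta/4.$$

If $\Pr(E)>0$, then $Z_*$ is within a factor $1+\varepsilon/4$ of it, and the two posteriors are within distance $\varepsilon/4$. Apply Lemma 3 with accuracy $\varepsilon/4$. Report zero if the estimate is below $\theta/2$; for an accurate estimate, this happens exactly when $\Pr(E)=0$. □

**Proof of Theorem 4:** In (1), set $p_{o_i}=1$, and let the other $p_u$ be the conditional probabilities of the nonabsent values. Include the factor $\det(L_T)/\det(I+L)$, where $T=\{i:o_i\notin S\}$.

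Let $L'$ be the Schur complement of $L_T$ in $L$. The block of $M_W(S)$ on the absent values has entries $(L'_{ij})^2/(L'_{ii}L'_{jj})$. This is the entrywise square of a correlation matrix, so it is positive semidefinite by the Schur product theorem.

Enlarge $D$ so that the entries of $L$ are also multiples of $1/D$. The proof of Theorem 3 now applies with $\theta=D^{-(2n+m)}/\det(I+L)$. □

**Proof of Theorem 5:** Apply Lemma 1, treating a blank cause as absent in every gate and omitting its prior factor. Off-diagonal entries involving an absent cause vanish.

For two present causes, let $M^v_{ij}\in[0,1]$ be the entry contributed by a common child $v$. Then

$$0\le M_{ij}=1-\prod_v(1-M^v_{ij})\le\sum_vM^v_{ij}.$$

Put $c_i=\sum_{v\text{ a child of }i}(1-\ell_v)$. Applying the spectral radius bound of Theorem 1 to the vector $(|s_i|)$, one gate at a time, gives

$$s^{\mathsf T}Ms\ge\sum_is_i^2\big(1-c_i\mathbf 1\{i\text{ present}\}\big).$$

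Let $q_i$ be the posterior probability that cause $i$ is present, given the other causes. Positive influences imply $q_i\ge p_i$. Since $x_i$ is binary and $\mathbb E_is_i=0$,

$$\mathbb E_i\big[s_i^2\mathbf 1\{i\text{ present}\}\big]=(1-q_i)\,\mathbb E_is_i^2.$$

Thus (8) gives $\operatorname{Var}F\ge\gamma\sum_i\mathbb Es_i^2$, and (10) completes the proof. □
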